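# Last exit times for estimators which adapt to unknown smoothness: the optimal limit law for linear functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best worst-case limit distribution of the last exit time $N_\varepsilon$ for estimators of a linear functional which adapt to unknown smoothness. The signal is observed repeatedly in Gaussian white noise. It lies in one of a nested family of symmetric convex classes, whose moduli of continuity are of power type and satisfy a between-class condition. If $\delta(\varepsilon)$ is the inverse modulus of the class, a single estimator makes $\delta(\varepsilon)\sqrt{N_\varepsilon}-\sqrt{2\kappa\log\log(1/\varepsilon)}$ asymptotically no larger in distribution than a standard normal variable, uniformly over the classes. Here $\kappa=1$ for finitely many classes and $\kappa=2$ for an interval of them. No estimator with a polynomially faster rate at the zero signal does better, except for a vanishing proportion of classes and values of $\log(1/\varepsilon)$. With other normalizations, the normal law is also optimal under a moment constraint and, for infinitely many classes, when $\varepsilon$ is known in advance. The examples include Sobolev classes. The first result is also proved for a probability density at a point, under Hölder conditions of order at most two.

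AMS Classification: Primary 62G20; secondary 62G05, 62L12.

Keywords: Last exit time, Adaptive estimation, Linear functional, Modulus of continuity, Iterated logarithm.

## 1 Introduction

An estimator which converges almost surely misses its target by more than $\varepsilon$ only finitely often. The sample size $N_\varepsilon$ of the last miss tells how long one must wait before the estimate can be relied on. [Stute, 1983] found the limit law of $\varepsilon^2N_\varepsilon$ for M-estimators. [Hjort and Fenstad, 1992] treated vector parameters and the empirical distribution function, and obtained a limit for $\varepsilon^{5/2}N_\varepsilon$ for a kernel density estimator tuned to two derivatives. [Grønneberg and Hjort, 2011] covered Hadamard differentiable functionals. [Atlagh *et al.*] raised the question of the distribution and the tail of $N_\varepsilon$ for adaptive estimates, uniformly over a nuisance parameter. They considered root-$n$ estimators whose influence functions form a Donsker class.

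In all these works the rate of convergence is known beforehand. We take up the question of [Atlagh *et al.*] when the nuisance parameter determines the rate, as the smoothness of a regression function or a density does, and we optimize over all estimators.

The answer differs from the classical one in both size and shape. If the smoothness class is known, $\delta(\varepsilon)\sqrt{N_\varepsilon}$ can be kept bounded in probability, where $\delta$ is the inverse modulus of continuity of the class. Under hypotheses (H1)–(H3) below, no estimator achieves this on two classes at once. The best attainable worst-case behaviour is
$$
\delta(\varepsilon)\sqrt{N_\varepsilon}\ \approx\ \sqrt{2\kappa\log\log(1/\varepsilon)}+N(0,1),
$$
with $\kappa=1$ for a finite family of classes and $\kappa=2$ for an interval. Proposition 1 makes this precise and gives the centring for any compact set of rates. One estimator attains the bound at all quantiles. It can be chosen to coincide eventually with a given faster estimator on a smaller model, so that a classical limit law on that model is preserved. Proposition 2 shows that controlling a moment of $N_\varepsilon$ at the faster rate raises the iterated logarithm to a logarithm. Proposition 3 determines what is gained by knowing $\varepsilon$.

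At a fixed sample size, adaptation in risk costs a logarithm ([Lepski, 1990], [Brown and Low, 1996], [Cai and Low, 2005]). Exact first order constants are given by [Lepski and Spokoiny, 1997] and [Tsybakov, 1998]. When the error is measured in probability, the cost can disappear ([Cai and Low, 2006]). Iterated logarithms are known to arise from searching over scales in testing ([Spokoiny, 1996], [Armstrong, 2015]) and from monitoring over time ([Farrell, 1964], [Kirichenko and Grünwald, 2020]). Both effects enter the last exit time, and $\kappa$ counts them. We know of no earlier lower bound or optimal limit law for last exit times under unknown smoothness.

We use three known tools. The first is the duality between moduli and linear estimators ([Donoho, 1994]). The second is the truncated second moment argument for detecting one of many signals (see [Ingster and Suslina, 2003]), which we apply to alternatives observed for different lengths of time. The third is Lepski's comparison of estimators, in a form close to [Goldenshluger and Nemirovski, 1997] and [Juditsky, 1997].

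Section 2 contains the general results. Section 3 applies them to Sobolev and Hölder classes and to density estimation.

## 2 Last exit time over a scale of convex classes

Let $H$ be a real separable Hilbert space and $\theta$ a linear functional on a subspace $\mathcal V$ of $H$. Under $P_f$, $f\in\mathcal V$, we observe
$$
X_i(v)=\langle f,v\rangle+\xi_i(v),\qquad v\in H,\quad i=1,2,\dots,
$$
where the $\xi_i$ are independent centred Gaussian processes with covariance $\langle v,v'\rangle$. Write $\bar X_n(v)$ for the average of the first $n$ observations. An estimator is a sequence $T=(T_n)$, where $T_n$ is a function of $X_1,\dots,X_n$. Its last exit time is
$$
N_\varepsilon=N_\varepsilon(T):=\sup\{n\ge1:\ |T_n-\theta(f)|>\varepsilon\},\qquad \sup\emptyset:=0 .
$$

For a symmetric convex set $F\subset\mathcal V$ define
$$
\omega(F,\delta):=\sup\{\theta(f):f\in F,\ \|f\|\le\delta\},\qquad
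b(F,v):=\sup_{f\in F}|\langle f,v\rangle-\theta(f)| .
$$
The modulus $\omega(F,\cdot)$ is concave and nondecreasing. When it is finite,
$$
\omega(F,\delta)=\min_{v\in H}\{b(F,v)+\delta\|v\|\}. \tag{1}
$$
The inequality $\le$ is immediate. For the converse, separate $\{(f,\theta(f)):f\in F\}$ from the open convex set $\{\|g\|<\delta\}\times(\omega(F,\delta),\infty)$. The hyperplane is not vertical, because $0\in F$. Hence some $v$ satisfies $\theta(f)-\langle f,v\rangle\le\omega(F,\delta)-\delta\|v\|$ on $F$, and symmetry gives (1).

We index the classes by their rate exponents. Let $R\subset(0,1)$ be nonempty and compact, with minimum $r_0$ and maximum $r_1$. Consider classes $F_r$, $r\in R$, and one further class $F_1$, whose index is only a label. Put $\omega_r:=\omega(F_r,\cdot)$. We assume that, for some $C\ge1$, some $0<c\le1$ and all sufficiently small $\delta$:

**(H1)** The classes are symmetric and convex, and $F_s\subset F_r$ when $s>r$.

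**(H2)** For $r\in R$, $C^{-1}\delta^r\le\omega_r(\delta)\le C\delta^r$, and $\omega_r(\delta)$ is continuous in $r$.

**(H3)** For $r\in R$ and $s\in R\cup\{1\}$ with $s>r$, $\ \omega(F_r+F_s,\delta)\le(1+C\delta^{c(s-r)})\,\omega_r(\delta)$.

The left side in (H3) is the between-class modulus used by [Cai and Low, 2005]. The choice $F_1=\{0\}$ is always allowed. Below, the symbols $O$, $o$, $\lesssim$ and $\asymp$ are uniform over classes and signals.

By (H2) we can fix $A$ so large that, for small $\delta$,
$$
4\omega_r(\delta)/A\le\omega_r(\delta/A)\le\omega_r(\delta)/8. \tag{2}
$$
Comparing the slopes of the concave function $\omega_r$ on $[(1-\eta)\delta,\delta]$ and $[\delta,A\delta]$ then gives
$$
\omega_r((1-\eta)\delta)\le(1-\eta/A)\,\omega_r(\delta),\qquad 0\le\eta<1. \tag{3}
$$
Thus $\omega_r$ has an inverse $\delta_r(\varepsilon)\asymp\varepsilon^{1/r}$ near zero. We study the worst-case tail
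$$
G_\varepsilon(r,t):=\sup_{f\in F_r}P_f\big(\delta_r(\varepsilon)\sqrt{N_\varepsilon}>t\big).
$$

If $r$ is known, update the estimate at dyadic times $m$, using the minimizer in (1) for $\delta=m^{-1/2}$. The error is at most $\omega_r(m^{-1/2})(1+|Z_m|)$ with $Z_m$ standard normal. A union bound shows that $G_\varepsilon(r,t)\to0$ as $t\to\infty$, uniformly for small $\varepsilon$.

Let $\mathcal N(U)$ be the least number of intervals of length $1/U$ which cover $R$, and put
$$
\mu(\varepsilon):=\sqrt{2\log\big(U\mathcal N(U)\big)},\qquad U=\log(1/\varepsilon).
$$
Then $\mu^2\asymp\log U$, and multiplying $U$ by a fixed factor changes $\mu$ by $o(1)$. Let $\psi(x):=P(N(0,1)>x)$. The lower bound requires only that the estimator be faster at one signal:
$$
P_0(N_\varepsilon>\varepsilon^{-a})\to0\quad\text{as }\varepsilon\to0,\text{ for some }0<a<2/r_1. \tag{4}
$$

**Proposition 1** *Assume (H1)–(H3).*

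*(i) For every estimator $S$ there is an estimator $T$ such that, for all real $x$,*
$$
\limsup_{\varepsilon\to0}\ \sup_{r\in R}G_\varepsilon(r,\mu(\varepsilon)+x)\le\psi(x).
$$
*Moreover, $T_n=S_n$ for all large $n$, $P_f$-a.s., at every $f\in F_1$ at which $S_n-\theta(f)=O(n^{-\gamma})$ a.s. for some $\gamma>r_1/2$. In particular, $T$ satisfies (4) when $S=0$.*

*(ii) Let $T$ be any estimator satisfying (4), and fix $x$ and $\eta>0$. Call $(r,u)$ exceptional if $G_{e^{-u}}(r,\mu(e^{-u})+x)\le\psi(x)-\eta$. Partition $R\times[U,2U]$ by a grid of mesh $1/U$ in $r$ and mesh $1$ in $u$. The proportion of nonempty cells which contain an exceptional point tends to $0$ as $U\to\infty$. In particular,*
$$
\limsup_{\varepsilon\to0}\ \sup_{r\in R}G_\varepsilon(r,\mu(\varepsilon)+x)\ge\psi(x).
$$

Call an estimator *rate adaptive* if $P_f(N_\varepsilon>\varepsilon^{-2/r-\gamma})\to0$ for all $r\in R$, $f\in F_r$ and $\gamma>0$.

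**Corollary 1** *Assume (H1)–(H3). Let $R$ be finite with at least two points and $\kappa=1$, or let $R$ be a nondegenerate interval and $\kappa=2$. Put $t_\varepsilon(x):=\sqrt{2\kappa\log\log(1/\varepsilon)}+x$. Some rate adaptive estimator satisfies*
$$
\limsup_{\varepsilon\to0}\ \sup_{r\in R}G_\varepsilon(r,t_\varepsilon(x))\le\psi(x)\quad\text{for all }x.
$$
*Every rate adaptive estimator satisfies*
$$
\limsup_{\varepsilon\to0}G_\varepsilon(r,t_\varepsilon(x))\ge\psi(x)\quad\text{for all }x,
$$
*at every $r<r_1$ in the finite case, and at almost every $r$ in the interval case.*

Indeed, $\mu(\varepsilon)=t_\varepsilon(0)+o(1)$ in both cases, and a rate adaptive estimator satisfies (4) for each reduced family $R\cap(0,r_1-\gamma]$. If the second assertion failed, we could fix $x$, $\eta$ and $u_0$ such that $(r,u)$ is exceptional for all $u\ge u_0$, either at one $r$ or on a set of positive outer measure. These points would occupy a positive proportion of the cells, contrary to (ii).

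We begin the proof with the lower bound.

**Lemma 1** *Let $M\to\infty$. For $i\le M$ let $\Lambda_i$ be the likelihood ratio of a law $Q_i$ with respect to $P_0$ on the first $n_i$ observations. Suppose that, uniformly in $i$, $(\log\Lambda_i-\nu_i^2/2)/\nu_i$ is asymptotically standard normal under $Q_i$, where $\nu_i=\sqrt{2\log M}+x+o(1)$. Suppose also that $\max_{i\ne j}E_0\Lambda_i\Lambda_j$ is bounded. If the event $B_i$ depends on the first $n_i$ observations and $P_0(\bigcup_iB_i)\to0$, then*
$$
M^{-1}\sum_iQ_i(B_i)\le1-\psi(x)+o(1).
$$

**Proof** We have $Q_i(\Lambda_i>M)\to1-\psi(x)$. Put $\bar\Lambda:=M^{-1}\sum_i\Lambda_i1\{\Lambda_i\le M\}$. Then $E_0\bar\Lambda^2\le1+\max_{i\ne j}E_0\Lambda_i\Lambda_j$, and so
$$
M^{-1}\sum_iQ_i(B_i,\ \Lambda_i\le M)\le\Big(E_0\bar\Lambda^2\;P_0\big(\textstyle\bigcup_iB_i\big)\Big)^{1/2}\to0.\qquad\blacksquare
$$

The alternatives are chosen as follows. Let $\varepsilon\to0$ and $\mu\to\infty$, with $\mu^2\lesssim\log(1/\varepsilon)$. Given $r$, take $g\in F_r$ with $\|g\|\le\delta_r((1+2\mu^{-2})\varepsilon)$ and $\theta(g)\ge(1-\varepsilon)(1+2\mu^{-2})\varepsilon$. By (3),
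$$
\theta(g)\ge(1+\mu^{-2})\varepsilon,\qquad\theta(g)\ge(1-\varepsilon)\omega_r(\|g\|),\qquad\|g\|=(1+O(\mu^{-2}))\delta_r(\varepsilon). \tag{5}
$$
Let $n$ be the smallest integer greater than $((\mu+x)/\delta_r(\varepsilon))^2$. Since $N_\varepsilon<n$ implies $|T_n-\theta(g)|\le\varepsilon$,
$$
\sqrt n\,\|g\|=\mu+x+o(1),\qquad P_g(T_n\ge\varepsilon\mu^{-2})\ge1-G_\varepsilon(r,\mu+x). \tag{6}
$$
Under $P_g$, the log-likelihood ratio against $P_0$ for $n$ observations is $N(\nu^2/2,\nu^2)$, where $\nu=\sqrt n\|g\|$.

**Proof of Proposition 1 (ii)**

Suppose that the proportion stays above a positive constant along a sequence $U\to\infty$, and write $\mu=\mu(e^{-U})$. The number of nonempty cells is of order $U\mathcal N(U)$. A greedy selection gives exceptional points $(r_i,u_i)$, $i\le M$, such that
$$
U\mathcal N(U)/\mu\lesssim M\lesssim U\mathcal N(U),\qquad|u_i-u_j|+U|r_i-r_j|\ge\sqrt\mu\quad(i\ne j). \tag{7}
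$$
Thus $\sqrt{2\log M}=\mu+o(1)$. Put $\varepsilon_i=e^{-u_i}$ and $\mu_i=\mu(\varepsilon_i)=\mu+o(1)$. Choose $g_i$ and $n_i$ as in (5) and (6), and let $B_i:=\{T_{n_i}\ge\varepsilon_i\mu_i^{-2}\}$. Then $P_{g_i}(B_i)\ge1-\psi(x)+\eta$. This contradicts Lemma 1 once its two remaining conditions are checked.

*The union of the $B_i$.* Fix $\gamma>0$ with $a(1+2\gamma)<2/r_1$. Cover $[U,2U]$ by a fixed number of intervals $[V,(1+\gamma)V]$ with $V\ge U$, and put $\varepsilon'=e^{-(1+2\gamma)V}$. If $u_i$ lies in such an interval and $U$ is large, then $\varepsilon_i\mu_i^{-2}>\varepsilon'$ and $n_i>\varepsilon'^{-a}$. At the zero signal, $B_i$ therefore implies $N_{\varepsilon'}>\varepsilon'^{-a}$. By (4), $P_0(\bigcup_iB_i)\to0$.

*The cross moments.* We have $E_0\Lambda_i\Lambda_j=\exp((n_i\wedge n_j)\langle g_i,g_j\rangle)$. Fix $i\ne j$ with $r:=r_i\le s:=r_j$. Write $\delta=\|g_i\|$, $\delta'=\|g_j\|$, $\rho=\langle g_i,g_j\rangle/(\delta\delta')$ and $\ell=\min(\delta/\delta',\delta'/\delta)$. We claim that
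$$
\rho^2\ell\lesssim e^{-cU(s-r)}. \tag{8}
$$
This is trivial if $r=s$. Otherwise consider $g:=g_i-\rho\ell(\delta/\delta')g_j$. The subtracted element lies in $F_s$ and has norm at most $\delta$, and $\|g\|\le(1-\rho^2\ell/2)\delta$. By (5), (H3) and (3),
$$
(1-e^{-U})\omega_r(\delta)-\omega_s(\delta)\le\theta(g)\le(1+C\delta^{c(s-r)})\Big(1-\frac{\rho^2\ell}{2A}\Big)\omega_r(\delta).
$$
Since $\omega_s(\delta)\le C^2\delta^{s-r}\omega_r(\delta)$ and $\delta\lesssim e^{-U}$, (8) follows. Hence
$$
(n_i\wedge n_j)|\langle g_i,g_j\rangle|\lesssim\mu^2\ell|\rho|\lesssim\mu^2\sqrt\ell\;e^{-cU(s-r)/2}.
$$
By (H2), $\log(1/\ell)=|u_i/r-u_j/s|+O(1)\ge|u_i-u_j|-2U(s-r)/r_0^2-O(1)$. Together with (7), this shows that $\max\{\log(1/\ell),U(s-r)\}\gtrsim\sqrt\mu$. The last display therefore tends to $0$. ■

For the upper bound we first construct a single interval. Fix a sample size $m$, a class $r\in R$, a large threshold $z$, and $\delta$ such that $\sqrt m\,\delta\asymp z$ and $\delta^{c(1-r_1)}\le z^{-2}$. Put $w:=\omega_r(\delta)$. Let $r'$ be the smallest $s\in R\cup\{1\}$ with $\delta^{c(s-r)}\le z^{-2}$. By (1), (H3) and (2), there are $v$ and $\tilde v$ such that
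$$
b+b'+\delta\|v\|\le(1+Cz^{-2})w,\qquad b(F_r,\tilde v)+\delta\|\tilde v\|/A\le w/8, \tag{9}
$$
where $b=b(F_r,v)$ and $b'=b(F_{r'},v)$. Put $\sigma:=\|v\|/\sqrt m$ and $Y:=\bar X_m(\tilde v)$. Let $I$ be the smallest interval containing both
$$
\bar X_m(v)\pm(z\sigma+b'+wz^{-2})\qquad\text{and}\qquad Y\pm w/4. \tag{10}
$$
The first part gives the sharp bound and covers $\theta(f)$ for signals much smoother than $F_r$. The second part provides coverage in the intermediate cases.

Let $Z$ and $\tilde Z$ be the standardized noises of $\bar X_m(v)$ and $Y$, and let $\mathcal G:=\{|Z|\le z,\ |\tilde Z|\le z\}$. Then $P_f(\mathcal G^c)\le2e^{-z^2/2}$. Write $\operatorname{dist}I$ and $\operatorname{rad}I$ for the least and the greatest distance from $\theta(f)$ to a point of $I$.

**Lemma 2** *Let $f\in F_r$.*

*(a) For a constant $c'>0$, $P_f(|Y-\theta(f)|>w/4)\le e^{-c'z^2}$. Outside this event, $\operatorname{dist}I=0$.*

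*(b) On $\mathcal G$, $\operatorname{dist}I\le2w$ and $\operatorname{rad}I\lesssim w$. If also $f\in F_s$ with $\delta^{c(s-r)}\le z^{-2}$, then on $\mathcal G$ the interval $I$ contains $\theta(f)\pm wz^{-2}$.*

*(c) If $z\to\infty$ and $y:=\sqrt m\,\delta-z$ stays bounded, then*
$$
P_f\big(\operatorname{rad}I>(1+(C+1)z^{-2})w\big)\le\psi(y)+o(1).
$$

**Proof** By (9), both statistics have standard deviation $O(w/z)$. The bias of $Y$ is at most $w/8$. The bias $b_f$ of $\bar X_m(v)$ satisfies $|b_f|\le b\le2w$, and $|b_f|\le b'$ if $f\in F_{r'}$. This proves (a) and (b).

For (c), by (a) it suffices to consider the first interval in (10). Since $\delta\|v\|=\sigma(z+y)$, (9) shows that this interval exceeds the stated bound only if
$$
|b_f+\sigma Z|>b+\sigma y .
$$
This is impossible if $\sigma=0$. Otherwise assume by symmetry that $b_f\ge0$. The inequality then requires $Z>y$ or $-Z>b/\sigma+y$. By (1) and (2),
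$$
b\ge\omega_r(\delta/A)-\delta\|v\|/A\ge2w/A .
$$
Hence $b/\sigma\gtrsim z$, and the second event has probability $o(1)$. ■

We now combine many such intervals. Let $\zeta_t$ be nondecreasing and unbounded, with $\zeta_t\le\log t$ and $\zeta_{t^2}\asymp\zeta_t$ for large $t$. Let thresholds $z(m,r)\asymp\zeta_m$ be given, and fix $D$ with $2/D\le z(m,r)/\zeta_m\le D/2$. We use the following triples $(m,\delta,r)$.

- The time $m$ runs through a grid which starts at a large integer and passes from $m$ to $\lceil m(1+\zeta_m^{-2})\rceil$.
- The number $\sqrt m\,\delta$ runs through the multiples of $1/\zeta_m$ in $[\zeta_m/D,D\zeta_m]$.
- The class $r$ runs through the minima of the nonempty compact sets $\{s\in R:(1+\zeta_m^{-2})^j\le\omega_s(\delta)\le(1+\zeta_m^{-2})^{j+1}\}$, $j\in\mathbb Z$.

Given $m$, $\delta$ and $s\in R$, some triple satisfies
$$
r\le s,\qquad\omega_r(\delta)\le(1+\zeta_m^{-2})\omega_s(\delta), \tag{11}
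$$
and then $s-r\lesssim1/\log m$ by (H2). Also by (H2), for given $m$ and $\delta$, an interval of length $l/\log m$ with $l\ge1$ contains $O(l\zeta_m^2)$ selected values of $r$. Consequently
$$
\#\{\text{triples with }U\le\log m\le2U\}\lesssim U\mathcal N(U)\,\zeta_{e^U}^6. \tag{12}
$$

To define $T_n$, take the intervals of all triples with $n/\zeta_n\le m\le n$, in order of decreasing $r$, with ties in a fixed order. Start from $S_n$ and project successively on each interval. A projection on $I$ turns an error of size $e$ into one of size at most $\min\{\operatorname{rad}I,\max(e,\operatorname{dist}I)\}$. Thus, for any interval $I$ in the list,
$$
|T_n-\theta(f)|\le\max\Big\{\operatorname{rad}I,\ \max_{I'\text{ after }I}\operatorname{dist}I'\Big\}. \tag{13}
$$

**Lemma 3** *Suppose that $\sum e^{-z(m,r)^2/2}<\infty$, the sum being over all triples. Let $\mu_s(\varepsilon)\asymp\zeta_{1/\varepsilon}$ be such that $z(m,r)=\mu_s(\varepsilon)+o(1)$ whenever $m\asymp(\mu_s(\varepsilon)/\delta_s(\varepsilon))^2$ and $|r-s|\lesssim1/\log(1/\varepsilon)$. Then, for all $x$,*
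$$
\limsup_{\varepsilon\to0}\ \sup_{s\in R}G_\varepsilon(s,\mu_s(\varepsilon)+x)\le\psi(x).
$$

**Proof** Let $f\in F_s$. Put $\mu=\mu_s(\varepsilon)$, $n_\varepsilon=((\mu+x)/\delta_s(\varepsilon))^2$ and $\zeta=\zeta_{n_\varepsilon}\asymp\mu$. We must bound $P_f(N_\varepsilon>n_\varepsilon)$. Every triple used after time $n_\varepsilon$ has $m\gtrsim n_\varepsilon/\zeta$. By summability, the events $\mathcal G$ of all these triples hold with probability $1-o(1)$. We work on their intersection.

*Step 1. With probability $1-o(1)$, all these triples with $r\le s$ have $\operatorname{dist}I\le\varepsilon\zeta^{-2}$.* By Lemma 2(b), a triple can violate this only if
$$
2\omega_r(\delta)>\varepsilon\zeta^{-2}\qquad\text{and}\qquad\delta^{c(s-r)}>z^{-2}.
$$
These inequalities give $\delta^s\gtrsim\delta_s(\varepsilon)^s\zeta^{-2}z^{-2/c}$, hence $m\le n_\varepsilon(\zeta\zeta_m)^{O(1)}$. As $\zeta_m\le\log m$, it follows first that $m\le n_\varepsilon^2$ and then that $m\le n_\varepsilon\zeta^{O(1)}$. The second inequality also gives $s-r\lesssim\log\zeta/\log m$. Only $\zeta^{O(1)}$ triples satisfy these restrictions. Lemma 2(a) and a union bound prove the claim.

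*Step 2. Times $n>n_\varepsilon\sqrt\zeta$.* Take the last grid time $m\le n$, any $\delta$ of its grid, and $r$ as in (11). Then $\delta/\delta_s(\varepsilon)\asymp(\zeta_n/\zeta)\sqrt{n_\varepsilon/n}$, which tends to $0$ uniformly. By Lemma 2(b),
$$
\operatorname{rad}I\lesssim\omega_s(\delta)\lesssim\varepsilon\,(\delta/\delta_s(\varepsilon))^{r_0}=o(\varepsilon).
$$
By (13) and Step 1, there is no exit at these times.

*Step 3. Times $n_\varepsilon<n\le n_\varepsilon\sqrt\zeta$.* The intervals of the last grid time $m_0\le n_\varepsilon$ are used at all these times. We have $\sqrt{m_0}\,\delta_s(\varepsilon)=\mu+x+o(1)$. Fix $\eta>0$, choose $\delta$ with $\sqrt{m_0}\,\delta=\mu+x-\eta+o(1)$, and take $r$ as in (11). Then $z=\mu+o(1)$, and (3) gives
$$
(1+(C+1)z^{-2})\omega_r(\delta)\le(1+O(\zeta^{-2}))\Big(1-\frac{\eta}{2A\mu}\Big)\varepsilon\le(1-\zeta^{-2})\varepsilon
$$
for small $\varepsilon$. By Lemma 2(c), this one interval has $\operatorname{rad}I\le(1-\zeta^{-2})\varepsilon$ outside an event of probability at most $\psi(x-\eta)+o(1)$. Apply (13) and Step 1, and let $\eta\to0$. ■

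**Proof of Proposition 1 (i)**

Take $\zeta_t=\mu(1/t)$ and $z(m,r)=\zeta_m+\zeta_m^{-1/2}$. Then
$$
e^{-z^2/2}\le\frac{e^{-\sqrt{\zeta_m}}}{(\log m)\,\mathcal N(\log m)} .
$$
By (12), the triples with $2^j\le\log m\le2^{j+1}$ contribute $O(j^3e^{-c''j^{1/4}})$ to the sum in Lemma 3, for some $c''>0$. The sum is therefore finite. Moreover $z(m,r)=\mu(\varepsilon)+o(1)$ whenever $\log m\asymp\log(1/\varepsilon)$. Lemma 3 gives the bound.

By the Borel–Cantelli lemma, almost surely only finitely many events $\mathcal G$ fail. If $f\in F_1$, Lemma 2(b) shows that for large $n$ every interval used at time $n$ contains a neighbourhood of $\theta(f)$ of radius $\gtrsim n^{-r_1/2}\zeta_n^{-2}$. This neighbourhood eventually contains $S_n$, and then no projection moves it. ■

We next consider the tail of $N_\varepsilon$ on the smaller model, as measured by a moment.

**Proposition 2** *Assume (H1)–(H3). Let $p>0$ and $0<a<2/r_1$, and put*
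$$
\mu_r(\varepsilon):=\sqrt{2p\,(2/r-a)\log(1/\varepsilon)} .
$$

*(i) For every estimator $S$ there is an estimator $T$ such that $E_fN_\varepsilon(T)^p\le E_fN_\varepsilon(S)^p+O(\varepsilon^{-ap})$ uniformly over $f\in F_1$ and, for all $x$,*
$$
\limsup_{\varepsilon\to0}\ \sup_{r\in R}G_\varepsilon(r,\mu_r(\varepsilon)+x)\le\psi(x).
$$

*(ii) Every estimator with $E_0N_\varepsilon^p=O(\varepsilon^{-ap})$ satisfies, for all $x$,*
$$
\liminf_{\varepsilon\to0}\ \inf_{r\in R}G_\varepsilon(r,\mu_r(\varepsilon)+x)\ge\psi(x).
$$

Thus, for an estimator attaining the bound of Proposition 1, $E_0(\varepsilon^aN_\varepsilon)^p$ is unbounded for every $p>0$ and every $0<a<2/r_1$.

**Proof**

(i) Take $\zeta_t=\sqrt{\log t}$ and $z(m,r)=\sqrt{p(2-ar)\log m}+\zeta_m^{-1/2}$. For some $c''>0$,
$$
e^{-z^2/2}\le m^{-p+apr/2}\,e^{-c''\sqrt{\zeta_m}} .
$$
Summability follows from (12). The times appearing in the hypothesis of Lemma 3 satisfy $\log m=(2/s)\log(1/\varepsilon)+O(\log\log(1/\varepsilon))$, so that lemma applies.

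Let $f\in F_1$. By (10), $\operatorname{dist}I\le\sigma(|Z|-z)_+$, where $\sigma\lesssim w/z\lesssim m^{-r/2}$. Hence
$$
P_f(\operatorname{dist}I>\varepsilon)\le e^{-z^2/2}e^{-\varepsilon^2/(2\sigma^2)}\lesssim e^{-z^2/2}(\sigma/\varepsilon)^{ap}\lesssim\varepsilon^{-ap}m^{-p}e^{-c''\sqrt{\zeta_m}} .
$$
An exit of $T$ at time $n$ requires an exit of $S$ at that time or an interval in use with $\operatorname{dist}I>\varepsilon$. An interval computed at time $m$ is used only up to time $O(m\zeta_m)$. Therefore
$$
E_fN_\varepsilon(T)^p\le E_fN_\varepsilon(S)^p+O(\varepsilon^{-ap})\sum\zeta_m^p\,e^{-c''\sqrt{\zeta_m}},
$$
and the sum over all triples is finite by (12).

(ii) Take $\mu=\mu_r(\varepsilon)$, and $g$, $n$ as in (5) and (6). Let $B=\{T_n\ge\varepsilon\mu^{-2}\}$. By Markov's inequality,
$$
P_0(B)\le P_0\big(N_{\varepsilon/(2\mu^2)}\ge n\big)\lesssim(\mu^2/\varepsilon)^{ap}n^{-p}\lesssim\mu^{2ap}e^{-\mu^2/2}.
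$$
Put $M=e^{\mu^2/2}\mu^{-2ap-1}$, so that $\sqrt{2\log M}=\mu+o(1)$. With $\Lambda$ the likelihood ratio,
$$
P_g(B)\le P_g(\Lambda>M)+MP_0(B)=1-\psi(x)+o(1).
$$
Now use (6). ■

So far one estimator has served all tolerances. If it may depend on $\varepsilon$, the factor $U$ disappears from the centring and the effective tolerance doubles.

**Proposition 3** *Assume (H1)–(H3) with $R$ infinite, and allow the estimator to depend on $\varepsilon$. Put $\tilde\mu(\varepsilon):=\sqrt{2\log\mathcal N(\log(1/\varepsilon))}$ and*
$$
\tilde G_\varepsilon(x):=\sup_{r\in R}\ \sup_{f\in F_r}P_f\big(\delta_r(2\varepsilon)\sqrt{N_\varepsilon}>\tilde\mu(\varepsilon)+x\big).
$$
*Every family of estimators satisfying (4) has $\liminf_{\varepsilon\to0}\tilde G_\varepsilon(x)\ge\psi(x)$. One such family has $\tilde G_\varepsilon(x)\to\psi(x)$ for all $x$.*

**Proof** Write $U=\log(1/\varepsilon)$ and $\zeta=\tilde\mu(\varepsilon)$, which tends to infinity.

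*Lower bound.* Choose $M$ points $r_i\in R$ at mutual distances at least $\sqrt\zeta/U$, with $\mathcal N(U)/\sqrt\zeta\lesssim M\le\mathcal N(U)$. Then $\sqrt{2\log M}=\zeta+o(1)$. Take $g_i$ and $n_i$ as in (5) and (6), with $2\varepsilon$ and $\zeta$ in place of $\varepsilon$ and $\mu$. The logarithms of the norms $\|g_i\|$ differ by at least $\sqrt\zeta-O(1)$, so
$$
(n_i\wedge n_j)|\langle g_i,g_j\rangle|\lesssim\zeta^2e^{-\sqrt\zeta}\qquad(i\ne j).
$$
The events $B_i=\{T_{n_i}>\varepsilon\}$ satisfy $P_0(\bigcup_iB_i)\to0$ by (4). Since $\theta(g_i)>2\varepsilon$, we have $P_{g_i}(B_i)\ge1-\tilde G_\varepsilon(x)$. Lemma 1 concludes.

*Construction.* Take $S=0$. Use the grids above with the constant value $\zeta_m=\zeta$, starting at $m=\lceil1/\varepsilon\rceil$, and the threshold $z=\zeta+\zeta^{-1/2}$. Call a grid time $m$ *active* if $\varepsilon\le\omega_r(\zeta/\sqrt m)\le4\varepsilon$ for some $r\in R$. By (H2) there are $O(\zeta^2\mathcal N(U))$ active times.

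Discard the other times. For each remaining pair $(m,\delta)$, keep the selected classes with $\varepsilon\zeta^{-4}\le\omega_r(\delta)\le4\varepsilon$, and also the smallest selected $r$ with $\omega_r(\delta)<\varepsilon\zeta^{-4}$, if there is one. At most $\zeta^{O(1)}\mathcal N(U)$ triples remain. As $e^{-z^2/2}\le e^{-\sqrt\zeta}/\mathcal N(U)$, all their events $\mathcal G$ hold with probability $1-o(1)$.

At an active time $n$, let $T'_n$ be the result of the successive projections. Let $Y_n$ be the statistic $Y$ for $m=n$, $\delta=\zeta/\sqrt n$ and the smallest $r\in R$ with $\omega_r(\delta)\le4\varepsilon$. Define $T_n$ as the point of the interval $T'_n\pm(1-\zeta^{-2})\varepsilon$ nearest to $Y_n$. Keep this value until the next active time, if any, and use $0$ before the first one.

*Upper bound.* At $f=0$, on the events $\mathcal G$, we have $T'_n=0$ at all active times, so $N_\varepsilon=0$. Thus (4) holds.

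Let $f\in F_s$ and $n_\varepsilon=((\zeta+x)/\delta_s(2\varepsilon))^2$. The last grid time $m_0\le n_\varepsilon$ is active. Apply the three steps of Lemma 3 with tolerance $2\varepsilon$. The count in Step 1 still gives $\operatorname{dist}I\le\varepsilon\zeta^{-2}$. The triple of Step 3 has been kept. In Step 2, a kept triple gives $\operatorname{rad}I\lesssim\varepsilon(n_\varepsilon/n)^{r_0/2}+\varepsilon\zeta^{-4}$. Outside an event of probability at most $\psi(x-\eta)+o(1)$, we therefore have, at active times,
$$
|T'_n-\theta(f)|\le2\varepsilon-\varepsilon\zeta^{-2}\quad(n\ge m_0),\qquad|T'_n-\theta(f)|\le\varepsilon\zeta^{-2}\quad(n\ge n_\varepsilon\zeta^{8/r_0}).
$$
The second inequality directly gives $|T_n-\theta(f)|\le\varepsilon$.

There are $\zeta^{O(1)}$ active times between $m_0$ and $n_\varepsilon\zeta^{8/r_0}$. At each of them $Y_n$ comes from a class $r\le s$. By Lemma 2(a), with probability $1-o(1)$, all these $Y_n$ lie in $\theta(f)\pm\varepsilon$. By the first inequality, this interval meets $T'_n\pm(1-\zeta^{-2})\varepsilon$, so it also contains $T_n$. Let $\eta\to0$. ■

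## 3 Last exit times for adaptive estimates of a function at a point

In this section $\theta(f)=f(0)$ and $L>0$ is fixed. To check (H3), it suffices by (1) to bound the bias on $F_s$ of the minimizer $v$ for $F_r$.

*Sobolev classes.* Let $H=L^2(\mathbb R^k)$ and, for $q>k/2$,
$$
W(q):=\Big\{f:\ \|f\|_q^2:=(2\pi)^{-k}\int(1+|t|^2)^q|\hat f(t)|^2\,dt\le L^2\Big\}.
$$
These classes satisfy (H1). Let $q$ range over a compact subset of $(k/2,\infty)$, and put $r=1-k/(2q)$. For $h>0$ define $v$ by $\hat v(t)=(1+h^{2q}(1+|t|^2)^q)^{-1}$. Then
$$
f(0)-\langle f,v\rangle=h^{2q}\langle f,v\rangle_q .
$$
The maximal bias on $W(q)$ is thus attained at $g=Lv/\|v\|_q$. Since $g$ is proportional to $v$, the function $v$ is a minimizer in (1) for $\delta=\|g\|$, and $\omega_r(\delta)=g(0)$.

Put $J=(2\pi)^{-k}\int(1+|y|^{2q})^{-1}dy$. The substitution $t=y/h$ shows that, up to factors $1+O(h)$, the quantities $v(0)$, $\|v\|^2$ and $h^{2q}\|v\|_q^2$ equal $Jh^{-k}$, $rJh^{-k}$ and $(1-r)Jh^{-k}$. Hence $\delta\asymp h^q$, $\omega_r(\delta)\asymp h^{q-k/2}$, and
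$$
\delta_r(\varepsilon)^2=(1+O(h))\,\frac{rL^2}{1-r}\Big(\frac{(1-r)\varepsilon^2}{L^2J}\Big)^{1/r}. \tag{14}
$$
Both $\delta$ and $g(0)$ are continuous in $(q,h)$, so (H2) holds.

Let $q'>q$ and $q''=\min(q',2q)$. The Cauchy–Schwarz inequality and the same substitution give
$$
b(W(q'),v)^2\lesssim\int(1-\hat v)^2(1+|t|^2)^{-q''}dt\lesssim h^{2q''-k}\int\min(1,|y|^{-2q})\,dy .
$$
This bias is $O(h^{q''-q}\omega_r(\delta))$, which gives (H3).

*Hölder classes.* Let $H=L^2[-1,1]$. For $0<\beta\le2$, let $\Sigma(\beta)$ consist of the functions $f$ such that, for some real $\lambda$,
$$
|f(t)-f(0)-\lambda t|\le L|t|^\beta,\qquad|t|\le1 .
$$
These classes also satisfy (H1). Following [Sacks and Ylvisaker, 1981], put
$$
g(t)=(\varepsilon-L|t|^\beta)_+,\qquad v=g\Big/\!\int g,\qquad h=(\varepsilon/L)^{1/\beta}. \tag{15}
$$
Then $b(\Sigma(\beta),v)=\int g(\varepsilon-g)/\int g$, so that $b(\Sigma(\beta),v)+\|g\|\|v\|=\varepsilon=g(0)$. With $r=2\beta/(2\beta+1)$, we obtain
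$$
\delta_r(\varepsilon)^2=\|g\|^2=\frac{4\beta^2}{(\beta+1)(2\beta+1)}\,L^{-1/\beta}\varepsilon^{2+1/\beta}. \tag{16}
$$
For $\beta'>\beta$, the bias on $\Sigma(\beta')$ is at most $Lh^{\beta'}=\varepsilon h^{\beta'-\beta}$. On affine functions it is zero. So (H2) and (H3) hold when $\beta$ ranges over a compact subset of $(0,2]$.

**Corollary 2** *Hypotheses (H1)–(H3) hold for any compact set of Sobolev indices in $(k/2,\infty)$, with $\delta_r$ given by (14). They hold for any compact set of Hölder indices in $(0,2]$, with $\delta_r$ given by (16). One may take for $F_1$ any class of the same kind whose index exceeds all those in the set or, in the Hölder case, the affine functions.*

For example, let $F_1$ be the affine functions and $S_n=\bar X_n(1/2)$, which is efficient in that model. On $F_1$ the estimator of Proposition 1 keeps the classical limit $\varepsilon^2N_\varepsilon\to\frac12\sup_{t\le1}B(t)^2$ in distribution, where $B$ is a standard Brownian motion. If the family contains $\beta=1$, the centring values of $N_\varepsilon$ on $\Sigma(1)$ are as follows, to first order.

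| Requirement | Centring value |
|---|---|
| Finitely many indices | $3L\varepsilon^{-3}\log\log(1/\varepsilon)$ |
| An interval of indices | $6L\varepsilon^{-3}\log\log(1/\varepsilon)$ |
| An interval of indices, $\varepsilon$ known | $\frac38L\varepsilon^{-3}\log\log(1/\varepsilon)$ |
| $E_0N_\varepsilon=O(\varepsilon^{-2})$ | $3L\varepsilon^{-3}\log(1/\varepsilon)$ |

Finally, let $X_1,X_2,\dots$ be i.i.d. with density $f$ on $\mathbb R$, as in [Hjort and Fenstad, 1992]. Fix $0<\tau_0<\tau_1$. Let $F_r$ now consist of the densities whose restriction to $[-1,1]$ lies in $\Sigma(\beta)$ and which satisfy $\tau_0^2\le f(0)\le\tau_1^2$. Define $F_1$ in the same way from one of the choices in Corollary 2. Let $f_0$ be a density which is constant on $[-1,1]$, with $\tau_0^2<f_0(0)<\tau_1^2$.

**Corollary 3** *Let $\beta$ range over a compact subset of $(0,2]$. Then Proposition 1 and Corollary 1 hold in the density model, with $f_0$ in place of the zero signal, the constant $f_0(0)$ in place of $S=0$, and*
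$$
G_\varepsilon(r,t):=\sup_{f\in F_r}P_f\big(\delta_r(\varepsilon)\sqrt{N_\varepsilon/f(0)}>t\big),
$$
*where $\delta_r$ is given by (16).*

**Proof**

*Lower bound.* Take $g_i$ as in (15), with height $(1+2\mu_i^{-2})\varepsilon_i$ and bandwidth $h_i$. Put $f_i=(1-\int g_i)f_0+g_i$. For large $U$ this is a density in $F_{r_i}$. Since $h_i$ is polynomially small in $\varepsilon_i$, we have $f_i(0)-f_0(0)\ge(1+\mu_i^{-2})\varepsilon_i$. Let $n_i$ be the smallest integer greater than $f_i(0)((\mu_i+x)/\delta_{r_i}(\varepsilon_i))^2$, and let $B_i=\{T_{n_i}\ge f_0(0)+\varepsilon_i\mu_i^{-2}\}$.

Write $f_i/f_0=1+\varphi_i$. Then $\|\varphi_i\|_\infty=O(\varepsilon_i)$ and
$$
\int\varphi_i\varphi_jf_0=\frac{\langle g_i,g_j\rangle}{f_0(0)}-\int g_i\int g_j .
$$
Hence $E_{f_0}\Lambda_i\Lambda_j\le\exp((n_i\wedge n_j)\langle g_i,g_j\rangle/f_0(0))$, which is bounded for $i\ne j$ by the proof of Proposition 1(ii). Also $\nu_i:=(n_i\int\varphi_i^2f_0)^{1/2}=\mu+x+o(1)$.

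Under $f_i$, $\log\Lambda_i$ is a sum of i.i.d. terms of size $O(\varepsilon_i)$. Its mean is $(1+O(\varepsilon_i))\nu_i^2/2$ and its variance is $(1+O(\varepsilon_i))\nu_i^2$. The Berry–Esseen theorem gives the normal approximation required by Lemma 1. The bound for the union of the $B_i$ is unchanged.

*Upper bound.* Replace $\bar X_m(v)$ by $m^{-1}\sum_{i\le m}v(X_i)$. For $v$ and $\tilde v$ take the kernels (15) corresponding to $\delta$ and $\delta/A$; they satisfy (9). Put $\tau=\sqrt{f(0)}$ and standardize the noises by $\tau\|v\|/\sqrt m$ and $\tau\|\tilde v\|/\sqrt m$.

Both $h$ and $(mh)^{-1}$ are polynomially small in $m$. So, for some $\gamma>0$, each standardized noise has variance $1+O(m^{-\gamma})$ and summands of size $O(m^{-\gamma})$. For large $m$, Bernstein's inequality gives $P_f(|Z|>t)\le3e^{-t^2/2}$ for $t\le z$, and likewise for $\tilde Z$. The Berry–Esseen theorem gives uniform asymptotic normality.

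It remains to estimate $\tau$. Decrease $\gamma$ so that $\gamma<\min(1/4,\beta/2)$ for all indices $\beta$. Let $\hat\tau_m^2$ be the uniform-kernel estimate of $f(0)$ with bandwidth $m^{-1/2}$, plus $m^{-\gamma}$. By Bernstein's inequality, $\tau\le\hat\tau_m\le\tau+O(m^{-\gamma})$ outside an event whose probability is smaller than any power of $1/m$. Include these inequalities in $\mathcal G$, and replace $z\sigma$ by $\hat\tau_mz\sigma$ in (10).

Then $P_f(\mathcal G^c)\lesssim e^{-z^2/2}$, and the proof of Lemma 2 holds with $\tau\sigma$ in place of $\sigma$ and $y=\sqrt m\,\delta/\tau-z$. Enlarge $D$ according to $\tau_0$ and $\tau_1$. In Lemma 3 take $n_\varepsilon=(\tau(\mu+x)/\delta_s(\varepsilon))^2$, and in its third step take $\sqrt{m_0}\,\delta=\tau(\mu+x-\eta)+o(1)$. The rest of the proof of Proposition 1(i) uses only Lemma 2 and the bound on $P_f(\mathcal G^c)$. ■

## References

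[Armstrong, 2015] T.B. Armstrong. Adaptive testing on a regression function at a point. *Annals of Statistics*, 43:2086–2101, 2015.

[Atlagh *et al.*] M. Atlagh, M. Broniatowski, and G. Celant. *Last exit times for a class of asymptotically linear estimators.*

[Brown and Low, 1996] L.D. Brown and M.G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 24:2524–2535, 1996.

[Cai and Low, 2005] T.T. Cai and M.G. Low. On adaptive estimation of linear functionals. *Annals of Statistics*, 33:2311–2343, 2005.

[Cai and Low, 2006] T.T. Cai and M.G. Low. Adaptation under probabilistic error for estimating linear functionals. *Journal of Multivariate Analysis*, 97:231–245, 2006.

[Donoho, 1994] D.L. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 22:238–270, 1994.

[Farrell, 1964] R.H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 35:36–72, 1964.

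[Goldenshluger and Nemirovski, 1997] A. Goldenshluger and A. Nemirovski. On spatially adaptive estimation of nonparametric regression. *Mathematical Methods of Statistics*, 6:135–170, 1997.

[Grønneberg and Hjort, 2011] S. Grønneberg and N.L. Hjort. On the errors committed by sequences of estimator functionals. *Mathematical Methods of Statistics*, 20:327–346, 2011. arXiv:2602.23021.

[Hjort and Fenstad, 1992] N.L. Hjort and G. Fenstad. On the last time and the number of times an estimator is more than ε from its target value. *Annals of Statistics*, 20:469–489, 1992. arXiv:2603.09629.

[Ingster and Suslina, 2003] Yu.I. Ingster and I.A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.

[Juditsky, 1997] A. Juditsky. Wavelet estimators: adapting to unknown smoothness. *Mathematical Methods of Statistics*, 6:1–25, 1997.

[Kirichenko and Grünwald, 2020] A. Kirichenko and P. Grünwald. Minimax rates without the fixed sample size assumption. arXiv:2006.11170, 2020.

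[Lepski, 1990] O.V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and its Applications*, 35:454–466, 1990.

[Lepski and Spokoiny, 1997] O.V. Lepski and V.G. Spokoiny. Optimal pointwise adaptive methods in nonparametric estimation. *Annals of Statistics*, 25:2512–2546, 1997.

[Sacks and Ylvisaker, 1981] J. Sacks and D. Ylvisaker. Asymptotically optimum kernels for density estimation at a point. *Annals of Statistics*, 9:334–346, 1981.

[Spokoiny, 1996] V.G. Spokoiny. Adaptive hypothesis testing using wavelets. *Annals of Statistics*, 24:2477–2498, 1996.

[Stute, 1983] W. Stute. Last passage times of M-estimators. *Scandinavian Journal of Statistics*, 10:301–305, 1983.

[Tsybakov, 1998] A.B. Tsybakov. Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes. *Annals of Statistics*, 26:2420–2469, 1998.
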